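# Sharp Rates of Certified Unlearning for Regularization-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning-unlearning (CLU), a model trained on a stream of tasks must imitate retraining whenever past tasks are deleted. For task-additive regularizers such as EWC and MAS, existing certificates grow exponentially with the age of a deleted task, and the second-order ones depend on request order. We determine the correct growth rate when the importance matrices are Lipschitz and uniformly positive definite.

Suppose that $m$ of $t$ tasks are deleted, none earlier than task $s$. We prove that natural forgetting has error $O((m/s)(t/s)^\theta)$ for an explicit exponent $\theta$, even for nonconvex losses. Under smoothness of order $p$, a Taylor replay method has error $O((m/s)^{p+1}(t/s)^{\max\{\theta,(p+1)\theta\}})$, with an extra logarithm if $\theta=0$. Its output does not depend on request order. Lower bounds show that these exponents are optimal among bounds uniform in dimension and smoothness. They also show that the existing Hessian correction is, in the worst case, no more accurate than natural forgetting.

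## 1 Introduction

A continually trained model may receive a deletion request long after its training data were discarded. Certified unlearning requires the model published after the request to be statistically close to a retrained one (Guo et al., 2020; Sekhari et al., 2021). The usual method bounds the distance to the retrained model and adds proportional noise. The quality of this bound therefore decides whether the published model is useful.

Recent analyses of sequential Newton updates concern the minimizer of a single empirical objective (Kuang & Xia, 2026; Shang et al., 2026). In continual learning (CL), the target is instead the endpoint of a trajectory. Hu et al. (2026) gave certificates for $\ell_2$-regularized CL, including a second-order bound for Lipschitz Hessians.

The closest work is Anonymous (2026), which extends this theory to history-dependent regularizers. Suppose each task adds an importance matrix with spectrum in $[\mu_\Omega,M_\Omega]$. For the deletion of task $s$, their natural-forgetting and Hessian bounds (Proposition 4.3 and Corollary D.2 there) both contain the factor

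$$\prod_{j=s-1}^{t-2}\frac{\lambda+jM_\Omega}{\mu+\lambda+j\mu_\Omega}.\tag{1}$$

This is exponential in $t-s$ whenever $M_\Omega>\mu_\Omega>0$. Their Hessian bound acquires further terms when requests arrive out of order.

We keep their learner, retraining target and certification requirement, and make the following contributions.

- In Sections 3 and 4, we replace (1) by a power $(t/s)^\theta$, assuming that importance matrices are Lipschitz in the model. The sign of $\theta$ gives a threshold for natural forgetting.
- In Section 5, we correct the model and the regularizer together. This achieves any fixed order of accuracy, with one bound for all request orders.
- In Section 6, we prove matching lower bounds, which also apply to general algorithms with limited memory. Without the Lipschitz condition, such algorithms have constant worst-case error.

For example, let $t=50s$ and $m\le s$. The earlier bounds are $e^{\Theta(s)}$. The worst-case error is in fact $\Theta(m/s)$ for natural forgetting and $\Omega(m/s)$ for the earlier Hessian method. Our method with $p=1$ has error $\Theta(m^2/s^2)$.

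Several ingredients have precedents:

- Polynomial stability bounds for decaying step sizes appear in Hardt et al. (2016), and energy arguments in changing metrics in Combettes & Vũ (2013). Attia & Koren (2021) choose Hessians adversarially to prove instability.
- Stewart (2026) argues that unlearning must repair an optimizer's auxiliary state.
- Approximate replay appears in Wu et al. (2020). Higher-order expansions for data removal appear in Giordano et al. (2019), Wilson et al. (2020) and Gunn (2026).
- Our memory bound ends with the standard index argument (Kremer et al., 1999). Ghazi et al. (2023) use encoding arguments for unlearning.

## 2 Problem Formulation for CLU

### 2.1 Task-Additive Reg-CL

Let $\mathcal W\subset\mathbb R^d$ be the closed ball of radius $r$ around $w_0=0$. Task $n$ has a dataset $D_n$, an average loss $L_n(w)$ and a symmetric importance matrix $F_n(w)=F(w,D_n)$. Starting from $A_0=\lambda I$, the learner computes

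$$w_n=\arg\min_{w\in\mathcal W}\Big\{L_n(w)+\tfrac12\|w-w_{n-1}\|_{A_{n-1}}^2\Big\},\qquad A_n=A_{n-1}+F_n(w_n).\tag{Reg-CL}$$

We call $w_n$ a checkpoint and $A_n$ the metric. Norms of operators on $\mathbb R^d$ are spectral norms.

Let $S\subseteq[t]$ be the union of all requests received by time $t$. Write $\tau_1<\dots<\tau_N$ for the retained tasks, and $k_i$ for the number of retained tasks before task $i$. Retraining runs (Reg-CL) on the retained tasks and produces states $(v_j,B_j)$. The *error* of an unlearning method is the distance from its output to $v_N$.

### 2.2 Assumptions and Guarantees

**Assumption 2.1.** On $\mathcal W$, each example's loss is $L$-Lipschitz, with $L>0$. Its gradient is Lipschitz, and its Hessian lies between $\mu I$ and $MI$ almost everywhere. Moreover, $0\preceq\mu_\Omega I\preceq F_n(w)\preceq M_\Omega I$ and $\lambda>\mu_-:=\max\{0,-\mu\}$.

This is the setting of Anonymous (2026), and it permits $\mu<0$. We add one condition.

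**Assumption 2.2.** For some $K>0$, $\|F_n(v)-F_n(w)\|\le K\|v-w\|$ on $\mathcal W$.

For EWC with a full or diagonal empirical Fisher matrix, with or without damping, this follows from Assumption 2.1: any positive $K\ge2L\max\{|\mu|,|M|\}$ works.

A model is published by adding $\mathcal N(0,\sigma_{\rm pub}^2I)$ and projecting onto $\mathcal W$. The noise level may depend on the requests but not on the data. A method is *$(\varepsilon,\delta)$-certified* if, at each time, the laws $P,P'$ of the published unlearned and retrained models satisfy $P\le e^\varepsilon P'+\delta$ and $P'\le e^\varepsilon P+\delta$ on all events.

Suppose the error is at most $\gamma$ and $\varepsilon,\delta\in(0,1)$. By the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1), $\sigma_{\rm pub}=\gamma\sqrt{2\ln(1.25/\delta)}/\varepsilon$ gives certification. Lipschitz continuity then bounds the unlearning loss, that is, the expected excess population loss over $v_N$:

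$$\mathcal E_{\rm U}\le L\gamma\big(1+\sqrt{2d\ln(1.25/\delta)}/\varepsilon\big).\tag{2}$$

We therefore study $\gamma$. The proofs are in the appendices.

## 3 Preliminary Results for Reg-CL

### 3.1 The Growth Exponent

Put $h(x)=x$ for $x\ge0$ and $h(x)=(M_\Omega/\mu_\Omega)x$ for $x<0$. Define $\vartheta>-\mu_\Omega$ by

$$h(2\vartheta+\mu_\Omega)=M_\Omega-2\mu+\frac{2LK}{\vartheta+\mu_\Omega}.\tag{3}$$

The left side increases to infinity and the right side decreases from infinity, so there is exactly one solution. If $\mu_\Omega=0$, only the first branch of $h$ occurs. If $\mu_\Omega>0$, the *growth exponent* is $\theta=\vartheta/\mu_\Omega>-1$. Equivalently,

$$\min\{\mu_\Omega(2\theta+1),\,M_\Omega(2\theta+1)\}=M_\Omega-2\mu+\frac{2LK}{\mu_\Omega(\theta+1)}.\tag{4}$$

Noise calibration needs explicit constants. Let $a_j=\lambda+j\mu_\Omega$ and

$$C_0=1+\frac{(\lambda+M_\Omega+\sqrt{LK})^2}{\lambda(\lambda-\mu_-)},\qquad C_1=\mu_\Omega^2+\frac{2LK\mu_\Omega}{\vartheta+\mu_\Omega},$$

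$$\Lambda_j=\max\Big\{1-\frac{2\vartheta+\mu_\Omega}{a_{j-1}}-\frac{C_1}{a_{j-1}^2},\ C_0^{-2}\Big\}^{-1/2},\qquad \Phi(k,j)=\sqrt{\frac{a_k}{a_j}}\prod_{i=k+1}^j\Lambda_i.$$

For $\mu_\Omega>0$ we have $\log\Phi(j-1,j)=\theta/j+O(j^{-2})$. Summing gives

$$\Phi(k,j)\le C\Big(\frac{j+1}{k+1}\Big)^\theta\qquad(0\le k\le j).\tag{5}$$

In all upper bounds, $C$ depends only on $\lambda,L,K,\mu,\mu_\Omega,M_\Omega$ and the order $p$ of Section 5. It does not depend on $M$, $d$ or $r$.

### 3.2 Joint Propagation of Model and Regularizer Errors

An error in the model changes later importance matrices, which in turn change later models. We measure both effects by

$$\operatorname{dist}_j\big((x,A),(y,B)\big)=\Big(\frac{\|x-y\|_A^2}{a_j}+\frac LK\,\frac{\|A-B\|^2}{a_j^2}\Big)^{1/2}.$$

This is at least $\|x-y\|$ when $A\succeq a_jI$.

**Lemma 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $x,y\in\mathcal W$, $a_{j-1}I\preceq A\preceq(\lambda+(j-1)M_\Omega)I$ and $B\succeq a_{j-1}I$. Let $(y^+,B^+)$ be the (Reg-CL) step from $(y,B)$ on some task $n$. Suppose that $x^+\in\mathcal W$ and $A^+=A+\hat F$ satisfy*

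$$\langle\nabla L_n(x^+)+u+A(x^+-x),\,y^+-x^+\rangle\ge0,\tag{6}$$

*where $\|u\|\le\xi$, $\mu_\Omega I\preceq\hat F\preceq M_\Omega I$ and $\|\hat F-F_n(x^+)\|\le\zeta$. Then*

$$\operatorname{dist}_j\big((x^+,A^+),(y^+,B^+)\big)\le\Phi(j-1,j)\Big[\operatorname{dist}_{j-1}\big((x,A),(y,B)\big)+\frac{\xi}{a_{j-1}}\Big]+\sqrt{\frac LK}\,\frac{\zeta}{a_j}.$$

## 4 Natural Forgetting for CLU

Natural forgetting outputs $w_t$ without correction. Define

$$\gamma_j=\sum_{i\in S:\ k_i\le j}\frac{\Phi(k_i,j)}{a_{k_i}}\Bigg(L\sqrt{\frac{\lambda+k_iM_\Omega}{a_{k_i}}}+M_\Omega\sqrt{\frac LK}\Bigg).\tag{7}$$

All our rates have the form

$$R_p(\theta)=\Big(\frac ms\Big)^{p+1}\Big(\frac ts\Big)^{\max\{\theta,(p+1)\theta\}}.$$

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. If $n\le t$ and $[n]$ contains $j$ retained tasks, then $\|w_n-v_j\|\le\gamma_j$. If also $\mu_\Omega>0$, $S\subseteq[s,t]$ and $|S|\le m\le t/2$, then*

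$$\|w_t-v_N\|\le\gamma_N\le CR_0(\theta).$$

By (4), the exponent is negative exactly when

$$\mu>\frac{M_\Omega-\mu_\Omega}{2}+\frac{LK}{\mu_\Omega}.\tag{8}$$

The two terms on the right are the costs of anisotropy and of regularizer feedback. Under (8), the influence of any fixed set of tasks tends to zero. Under the reverse strict inequality, Section 6 shows that it can reach constant size, even for strongly convex losses.

The explicit bound (7) also covers $\mu_\Omega=0$. In that case $\Phi(j-1,j)$ is constant in $j$, whereas the factors in (1) grow linearly in $j$.

## 5 Taylor Replay Unlearning for CLU

The Hessian method of Anonymous (2026) reuses the matrices $F_n(w_n)$ of the retained tasks. Retraining would have evaluated $F_n$ elsewhere, and this discrepancy has the same order as the deletion itself. We correct it using derivatives of $F_n$.

Fix $p\ge1$. After task $n$, store the Taylor polynomials $\hat L_n$ of $L_n$ and $\hat F_n$ of $F_n$ at $w_n$, of degrees $p+1$ and $p$ respectively. Then discard $D_n$.

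**Assumption 5.1.** For $w\in\mathcal W$, both $\|\nabla\hat L_n(w)-\nabla L_n(w)\|$ and $\|\hat F_n(w)-F_n(w)\|$ are at most $\rho\|w-w_n\|^{p+1}$.

This holds when $\nabla L_n$ and $F_n$ have bounded derivatives of order $p+1$.

The learner always continues (Reg-CL) from its uncorrected state. To produce the unlearned model, set $(x_0,\hat A_0)=(0,\lambda I)$ and compute, for $j=1,\dots,N$,

$$\begin{aligned}
x_j&\in\arg\min\Big\{\hat L_{\tau_j}(w)+\tfrac12\|w-x_{j-1}\|^2_{\hat A_{j-1}}:\ w\in\mathcal W,\ \|w-w_{\tau_j}\|\le\gamma_j\Big\},\\
\hat A_j&=\hat A_{j-1}+\operatorname{clip}\big(\hat F_{\tau_j}(x_j)\big).
\end{aligned}\tag{9}$$

Here clip moves each eigenvalue to the nearest point of $[\mu_\Omega,M_\Omega]$. The output is $x_N$.

**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 5.1, the output depends on the request history only through $S$, and*

$$\|x_N-v_N\|\le\Gamma:=\rho\sum_{j=1}^N\gamma_j^{p+1}\Big[\frac{\Phi(j-1,N)}{a_{j-1}}+2\sqrt{\frac LK}\,\frac{\Phi(j,N)}{a_j}\Big].$$

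*Publishing with $\gamma=\Gamma$ is therefore $(\varepsilon,\delta)$-certified, with unlearning loss (2). If $\mu_\Omega>0$, $S\subseteq[s,t]$ and $|S|\le m\le t/2$, then*

$$\Gamma\le C\rho\,R_p(\theta),$$

*with an additional factor $\log(et/s)$ when $\theta=0$.*

For $p=1$, each step of (9) minimizes a strongly convex quadratic over the intersection of two balls. Storage is $O(d^2)$ per task for diagonal importance matrices, the same order as one exact Hessian. It is $O(d^3)$ for full importance matrices. A request costs $N$ steps of (9), and a new task without a request costs one.

## 6 Lower Bounds for CLU

Consider a single request at time $t$. Unlearners may be randomized and computationally unbounded.

**Definition 6.1.** An unlearner is *$b$-local* if it uses only:

- the request and the checkpoints;
- the exact values and derivatives of all orders of $L_n$ and $F_n$ at $w_n$;
- $b$ further bits, computed arbitrarily from the stream before the request.

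It is *frozen* if it may know the losses completely, but sees each $F_n$ only through $F_n(w_n)$.

Taylor replay is $0$-local. Every algorithm with $b$ bits of memory is $b$-local, however it trains. Natural forgetting is frozen. So are the Hessian and forgetting-enhanced methods of Anonymous (2026), with the regularizer estimator of their Section 5.3.

**Theorem 6.2.** *Fix $L,K>0$, $\mu\in\mathbb R$, $\lambda>\mu_-$ and $0<\mu_\Omega<M_\Omega$. Fix integers $p\ge0$, $k\ge1$ and any $\theta'<\theta$. There are constants $M,\rho,r,c,s_0>0$ with the following property.*

*Let $s\ge s_0$, $k\le m\le s$, $t\ge50s$ and $b\le0.08\lfloor s/m\rfloor^k$. Each statement below holds with probability greater than $1/3$, for some stream in dimension $O((s/m)\log(t/s))$ and some request $S\subseteq(s,3s]$ with $|S|\le m$.*

*(a) Every $b$-local unlearner has error at least $c\min\{1,R_p(\theta')\}$.*

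*(b) Every frozen unlearner has error at least $c\min\{1,R_0(\theta')\}$, even when every $F_n$ is affine.*

*(c) If only Assumption 2.1 is required, every $b$-local unlearner has error at least $c$.*

*The streams in (a) and (b) satisfy Assumptions 2.1 and 2.2, and also Assumption 5.1 if $p\ge1$. In each case, an unlearner that is certified with $\varepsilon\le1$ and $\delta\le0.1$ needs, for some such request, $\sigma_{\rm pub}$ at least half the stated bound.*

Part (a) with $k=1$ and $b=0$ matches Theorems 4.1 and 5.2 for all $1\le m\le s$. The remaining gap is an arbitrarily small power of $t/s$, and only a constant when $t/s$ is bounded. If $m\le\sqrt s$ and $t$ is polynomial in $s$, a large constant $k\le m$ covers any given polynomial amount of memory.

When $\theta>0$, the rates reach constant size near $t=s(s/m)^{1/\theta}$ for every fixed $p$. Higher derivatives thus improve accuracy before this time but do not postpone it.

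## 7 Conclusion

One exponent, given by (4), governs both natural forgetting and higher-order unlearning for task-additive regularizers. Correcting the regularizer together with the model attains the optimal rate for every request order.

The optimality is worst-case over streams and request times. The constants $M$ and $\rho$ in Theorem 6.2 depend on $\theta'$, and its importance maps are general admissible maps. A smaller exponent may hold for fixed $M$, fixed dimension or a particular Fisher matrix. For $\mu_\Omega=0$ we prove only upper bounds. As in Anonymous (2026), certification concerns each published model and does not cover the internal state.

## A Proof of Lemma 3.1

Write $a=a_{j-1}$ and $a'=a_j$. Optimality of $y^+$ means that

$$\langle\nabla L_n(y^+)+B(y^+-y),\,w-y^+\rangle\ge0\qquad(w\in\mathcal W).\tag{10}$$

Taking $w=y$ gives the step bound

$$\|y^+-y\|\le L/a.\tag{11}$$

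Put $e=x^+-y^+$, $e^-=x-y-A^{-1}u$, $\Delta^-=\|A-B\|$ and $\Delta=\Delta^-+K\|e\|$. Then

$$u+A(x^+-x)-B(y^+-y)=A(e-e^-)+(A-B)(y^+-y).$$

Add (6) to (10) with $w=x^+$. The lower Hessian bound and (11) give

$$\langle A(e-e^-),e\rangle\le-\mu\|e\|^2+L\Delta^-\|e\|/a.\tag{12}$$

Define $X,Y\ge0$ by

$$X^2=\|e^-\|_A^2+\frac{L(\Delta^-)^2}{Ka},\qquad Y^2=\|e\|_{A^+}^2+\frac{L\Delta^2}{Ka'}.$$

Since $\|A^+-B^+\|\le\Delta+\zeta$, the triangle inequality gives

$$X\le\sqrt a\,(\operatorname{dist}_{j-1}+\xi/a),\qquad \operatorname{dist}_j\le Y/\sqrt{a'}+\sqrt{L/K}\,\zeta/a'.$$

It remains to prove $Y\le\Lambda_jX$. We do this for each term in the maximum defining $\Lambda_j$.

**First term.** Combine (12) with the three inequalities

$$\|e\|_A^2-\|e^-\|_A^2\le2\langle A(e-e^-),e\rangle,\qquad \hat F\preceq M_\Omega I,\qquad \Delta^2-(\Delta^-)^2\le2K\Delta\|e\|.$$

This yields

$$Y^2-X^2\le(M_\Omega-2\mu)\|e\|^2+\frac{4L\Delta\|e\|}{a}-\frac{\mu_\Omega}{a}\,\frac{L\Delta^2}{Ka'}.$$

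Let $q=\vartheta+\mu_\Omega>0$ and $g=2q-\mu_\Omega$. Young's inequality gives

$$\frac{4L\Delta\|e\|}{a}\le\frac{2LKa'}{qa}\|e\|^2+\frac{2q}{a}\,\frac{L\Delta^2}{Ka'}.$$

By (3), it follows that

$$Y^2-X^2\le\Big(h(g)+\frac{2LK\mu_\Omega}{qa}\Big)\|e\|^2+\frac ga\,\frac{L\Delta^2}{Ka'}.$$

We have $h(g)\|e\|^2\le g\|e\|^2_{A^+}/a'$. For $g\ge0$ this uses $A^+\succeq a'I$, and for $g<0$ it uses $A^+\preceq(M_\Omega/\mu_\Omega)a'I$. Also $g/a'\le g/a+\mu_\Omega^2/a^2$, because $g>-\mu_\Omega$. Finally, $\|e\|^2\le Y^2/a$. Hence

$$(1-g/a-C_1/a^2)\,Y^2\le X^2.$$

**Second term.** Cauchy–Schwarz in (12), with $a\ge\lambda$, gives

$$(1-\mu_-/\lambda)\|e\|_A\le(1+\sqrt{LK}/\lambda)X.$$

Therefore

$$Y\le\|e\|_{A^+}+\sqrt{\frac{L}{Ka}}\,(\Delta^-+K\|e\|)\le X+\Big(1+\frac{M_\Omega+\sqrt{LK}}{\lambda}\Big)\|e\|_A\le C_0X.\qquad\square$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

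We track $\operatorname{dist}_j((v_j,B_j),(w_n,A_n))$, where $j$ counts the retained tasks in $[n]$. It starts at zero, and $A_n\succeq a_nI\succeq a_jI$ throughout.

At a retained task, both trajectories take an exact step. Lemma 3.1 with $\xi=\zeta=0$ shows that the distance is multiplied by at most $\Phi(j-1,j)$.

At a deleted task $i$, the retraining state does not move. By (11), the other model moves by at most $L/a_{k_i}$, and its metric moves by at most $M_\Omega$. Since $B_{k_i}\preceq(\lambda+k_iM_\Omega)I$, the distance increases by at most

$$\frac1{a_{k_i}}\Bigg(L\sqrt{\frac{\lambda+k_iM_\Omega}{a_{k_i}}}+M_\Omega\sqrt{\frac LK}\Bigg).$$

Unrolling these two estimates proves $\|w_n-v_j\|\le\gamma_j$.

Now let $\mu_\Omega>0$. By (5), each summand of (7) is at most $C(k_i+1)^{-1-\theta}(j+1)^\theta$. Since $k_i+1\ge s$ and $\theta>-1$,

$$\gamma_j\le C\,\frac ms\Big(\frac{j+1}{s}\Big)^\theta,\qquad\text{and }\gamma_j=0\text{ for }j+1<s.\tag{13}$$

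If $S$ is empty, every $\gamma_j$ vanishes. Otherwise $t/2\le N+1\le t$, which gives the rate. $\square$

### B.2 Proof of Theorem 5.2

The checkpoints and stored polynomials do not depend on the requests. Hence (9), with a fixed rule for breaking ties, depends on them only through $S$.

By Theorem 4.1, $v_j$ lies in the convex feasible set of (9). Optimality of $x_j$ therefore gives (6), with $y^+=v_j$ and

$$u=\nabla\hat L_{\tau_j}(x_j)-\nabla L_{\tau_j}(x_j).$$

Feasibility of $x_j$ and Assumption 5.1 give $\|u\|\le\rho\gamma_j^{p+1}$.

By Weyl's inequality, the eigenvalues of $\hat F_{\tau_j}(x_j)$ lie within $\rho\gamma_j^{p+1}$ of $[\mu_\Omega,M_\Omega]$. The clipped matrix is thus within $2\rho\gamma_j^{p+1}$ of $F_{\tau_j}(x_j)$. Apply Lemma 3.1 to the states $(x_j,\hat A_j)$ and $(v_j,B_j)$ and unroll. This gives $\|x_N-v_N\|\le\Gamma$.

For the rate, substitute (5) and (13) and put $i=j+1$:

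$$\Gamma\le C\rho\Big(\frac ms\Big)^{p+1}\Big(\frac ts\Big)^\theta\sum_{i=s}^t\frac1i\Big(\frac is\Big)^{p\theta}.$$

The sum is $O((t/s)^{p\theta})$ for $\theta>0$, $O(1)$ for $\theta<0$, and at most $\log(et/s)$ for $\theta=0$. $\square$

## C Lower-Bound Analysis

We first construct tasks that amplify a small change in the metric at nearly the rate $\theta$. We then use two such sequences. The first separates the retraining trajectories of different requests. The second turns information hidden along those trajectories into a displacement of the final model.

In this appendix, $c$ and $C$ denote positive constants depending only on the parameters fixed in Theorem 6.2.

### C.1 Parameters and Notation

Increasing $\theta'$ strengthens the theorem. We may therefore assume $\theta'>-1$ and $\theta'\ne0$, and choose $\theta''\in(\theta',\theta)$ of the same sign as $\theta'$.

For small $\eta\in(0,1)$, put

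$$\alpha=\mu_\Omega+\eta<\beta=M_\Omega-\eta,\qquad L'=L-\eta>0.$$

Let $\bar a=\alpha$ if $2\theta''+1\ge0$, and $\bar a=\beta$ otherwise. Define

$$\chi=\theta''+\frac12-\frac{L'K}{\alpha\bar a(\theta''+1)}.$$

Since $\theta''<\theta$, the right side of (4) exceeds the left side at $\theta''$. By continuity, we can fix $\eta$ so that

$$\beta/2-\mu-\bar a\chi>0.\tag{14}$$

Then fix $r>0$ with $Kr\le\eta$ and $8|\mu|r\le\eta$.

We work on pairs $(y,Z)\in\mathbb R^J\times\mathbb R^{J\times q}$, with the Frobenius norm on $Z$. Define the symmetric operators

$$G(y,Z)=(\alpha y,\bar aZ),\qquad \Sigma(x)(y,Z)=(Zx,\,yx^\top)\quad(x\in\mathbb R^q).$$

The map $\Sigma$ is linear, and $\|\Sigma(x)\|\le\|x\|$. We write $\mathbf 1_i$ for the $i$th standard basis vector.

### C.2 Amplification

**Lemma C.1.** *There are constants $M,\rho,n_0,c$ with the following property. Let $n\ge n_0$, $n'\ge4n$, $q\ge1$ and $\zeta_0\in(0,1]$. There exist $J=O(\log(n'/n))$, $\zeta\in(0,\zeta_0]$, vectors $y_j,e_j\in\mathbb R^J$ and tasks $(L_j,F_j)$, $n<j\le n'$, such that:*

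1. *On the ball of radius $r$, the tasks satisfy Assumptions 2.1, 2.2 and 5.1 (at every center), with $\|\nabla L_j\|\le L-\eta/2$. Each $L_j$ is smooth and even in $Z$. Each $F_j$ is affine, and $F_j(y,0)$ is block diagonal with respect to $(y,Z)$.*
2. *For every unit $x\in\mathbb R^q$, (Reg-CL) started at the origin with metric $\lambda I+nG+n\zeta\Sigma(x)$ has iterates $(y_j,e_jx^\top)$, of norm at most $r/2$.*
3. *For $n'/2\le j\le n'$, we have $\|e_j\|\ge c\min\{1,\zeta_0(n'/n)^{\theta'}\}$.*

*Proof.* We use a large constant $\omega$, chosen before $n_0$. The symbol $o(1)$ denotes a quantity bounded by $C/\omega+C_\omega/n$, uniformly in $j\ge n$.

**Step 1: a bounded curve through fresh coordinates.** Define a unit-speed curve $U$ by concatenating loops. Loop $i$ has three parts:

- a segment from $0$ to $\mathbf 1_i$;
- three quarters of the unit circle centered at $\mathbf 1_i-\mathbf 1_{i+1}$, ending at $-\mathbf 1_{i+1}$;
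- a segment back to $0$.

Each loop has length $\ell_*=2+3\pi/2$ and ends with the initial velocity of the next. Thus $\|U\|\le3$ and $U'$ is $1$-Lipschitz. Coordinate $i$ of $U(\ell)$ vanishes unless $|\ell-(i-1)\ell_*|\le\ell_*$.

Put $\ell_j=\omega\log(j/n)$ and

$$y_j=-\frac{L'}{\alpha\omega}U(\ell_j),\qquad u_j=\frac j\omega\big(U(\ell_{j+1})-U(\ell_j)\big).$$

Only $J=O_\omega(\log(n'/n))$ coordinates are used. For large $\omega$ we have $\|y_j\|\le r/4$. Moreover,

$$y_j-y_{j-1}=-\frac{L'u_{j-1}}{\alpha(j-1)},\qquad \|u_j\|\le1,\qquad u_j=U'(\ell_j)+O_\omega(1/j).\tag{15}$$

**Step 2: the metric.** Call coordinate $i$ *active at $j$* if $|\ell_j-(i-1)\ell_*|\le2\ell_*$. Let $P_j$ be diagonal, with entry $\beta$ on active coordinates and $\bar a$ elsewhere. Put

$$Q_j=(\lambda+n\bar a)I+\sum_{i=n+1}^jP_i.$$

For $n\ge\omega$, both $u_{j-1}$ and $u_j$ are supported on coordinates active at $j$. Such a coordinate was inactive before step $je^{-4\ell_*/\omega}$, so its entry in $Q_j$ is $(\bar a+o(1))j$.

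Set $\nu_j=\|u_j\|_{Q_j^{-1}}$ and $f_j=Q_j^{-1}u_j/\nu_j$. Then

$$\|f_j\|_{Q_j}=1,\qquad \nu_j,\ \|f_j\|=\frac{1+o(1)}{\sqrt{\bar aj}},\qquad \|f_j-f_{j-1}\|=O_\omega(j^{-3/2}).\tag{16}$$

For the last estimate, note that the spectrum of $Q_j/j$ lies in a fixed compact subset of $(0,\infty)$, and that $Q_j/j$ and $u_j$ change by $O_\omega(1/j)$ per step.

**Step 3: Hessians that steer the error.** Let

$$z_j=Q_{j-1}\big((1-\chi/j)f_{j-1}-f_j\big)-\mu f_j.$$

By (16), $\|z_j\|=O_\omega(j^{-1/2})$. Since $P_jf_j=\beta f_j$, we have $\|f_j\|^2_{Q_{j-1}}=1-\beta\|f_j\|^2$. Polarization then gives

$$\langle Q_{j-1}f_{j-1},f_j\rangle=1-\tfrac\beta2\|f_j\|^2+O_\omega(j^{-2}).$$

Consequently,

$$\langle z_j,f_j\rangle=\Big(\frac\beta2-\mu\Big)\|f_j\|^2-\frac\chi j+O_\omega(j^{-2})=\frac{\beta/2-\mu-\bar a\chi+o(1)}{\bar aj}.$$

By (14), this is at least $c/j$ once $\omega$ and $n_0$ are large. Hence $H_j=z_jz_j^\top/\langle z_j,f_j\rangle$ is positive semidefinite and has norm $O_\omega(1)$. Since $H_jf_j=z_j$,

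$$(Q_{j-1}+\mu I+H_j)f_j=(1-\chi/j)Q_{j-1}f_{j-1}.\tag{17}$$

**Step 4: amplitudes.** Start from $\kappa_n=0$ and $\Delta_n=n\zeta$. Define

$$(1-\chi/j)\kappa_j=\kappa_{j-1}+\frac{L'\nu_{j-1}\Delta_{j-1}}{\alpha(j-1)},\qquad e_j=\kappa_jf_j,\qquad \Delta_j=\Delta_{j-1}+K\kappa_j\|f_j\|.$$

For $n_0>|\chi|$, all $\kappa_j$ and $\Delta_j$ are nonnegative. Equations (15) and (17) give

$$Q_{j-1}(e_j-e_{j-1})+\Delta_{j-1}(y_j-y_{j-1})+(\mu I+H_j)e_j=0.\tag{18}$$

By (16), the vector $X_j=(\kappa_j/\sqrt{\bar aj},\ \Delta_j/j)^\top$ satisfies

$$X_j=\Big(I+\frac{T+o(1)}j\Big)X_{j-1},\qquad T=\begin{pmatrix}\chi-\frac12&\frac{L'}{\alpha\bar a}\\ K&-1\end{pmatrix}.\tag{19}$$

By the choice of $\chi$, the positive row vector $\big(1,\frac{L'}{\alpha\bar a(\theta''+1)}\big)$ is a left eigenvector of $T$ with eigenvalue $\theta''$. Let $\Psi_j$ be its product with $X_j$. Since $X_j$ is nonnegative,

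$$\Psi_j=\Big(1+\frac{\theta''+o(1)}j\Big)\Psi_{j-1}.$$

For large $\omega$ and $n_0$, this has three consequences:

- $\Psi_j$ increases if $\theta'>0$ and decreases if $\theta'<0$;
- $\Psi_j\ge c\zeta(j/n)^{\theta'}$;
- $\Psi_j$ varies by a bounded factor on $[n'/4,n']$.

The first row of (19) gives $X_{j,1}\ge(1-C/j)X_{j-1,1}+c\Psi_{j-1}/j$. Iterating from $\lceil n'/4\rceil$ shows that $\|e_j\|\ge c\Psi_{n'}$ for $n'/2\le j\le n'$.

All amplitudes are proportional to $\zeta$. Take the largest $\zeta\le\zeta_0$ for which $\max_j\Psi_j\le c_0$, where the small constant $c_0$ is fixed in Step 5. If $\theta'>0$, then either $\zeta=\zeta_0$ or $\Psi_{n'}=c_0$. If $\theta'<0$, the maximum is $\Psi_n$, so $\zeta\ge c\zeta_0$. This proves claim 3 in both cases.

**Step 5: the tasks.** Choose a smooth, even, convex function $\psi$ that equals $u^2/2$ near zero and is affine for large positive $u$. Rescaling it as $a^2\psi(u/a)$, we can ensure $\|H_j\|^{1/2}\sup|\psi'|\le\eta/8$ uniformly. Define

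$$\begin{aligned}
g_j&=-(\lambda+(j-1)\alpha)(y_j-y_{j-1})-\Delta_{j-1}(e_j-e_{j-1}),\\
L_j(y,Z)&=\langle g_j,y\rangle+\tfrac\mu2\big(\|y-y_j\|^2+\|Z\|^2\big)+\psi(\|H_j^{1/2}Z\|),\\
F_j(y,Z)&=\operatorname{diag}(\alpha I,P_j)+K\,\Sigma\big(Z^\top f_j/\|f_j\|\big).
\end{aligned}$$

Here $P_j$ acts on the matrix component by left multiplication.

We have $\Delta_j=O(jc_0)$, and (16) and (19) give $\|e_j-e_{j-1}\|=O_\omega(c_0/j)$. Thus $\|g_j\|\le L'+O(1/n)+O_\omega(c_0^2)$. Take $n_0$ large and $c_0$ small enough that

- $\|g_j\|\le L'+\eta/8$, $\|e_j\|\le r/4$ and $\zeta\le\eta$;
- $\|H_j^{1/2}e_j\|$ lies in the quadratic region of $\psi$.

On the ball, $\|\nabla L_j\|\le L'+\eta/8+2|\mu|r+\eta/8\le L-\eta/2$. The function $\psi(\|\cdot\|)$ is convex, and each of its derivatives of positive order is bounded independently of dimension. This gives the lower Hessian bound $\mu$ and constants $M\ge0$ and $\rho>0$. The map $F_j$ is affine and $K$-Lipschitz. Its spectrum lies in $[\alpha-Kr,\beta+Kr]\subseteq[\mu_\Omega,M_\Omega]$. This proves claim 1.

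For claim 2, we show by induction that the state after step $j$ is

$$(y_j,e_jx^\top),\qquad \operatorname{diag}\big((\lambda+j\alpha)I,\,Q_j\big)+\Delta_j\Sigma(x).$$

This holds at $j=n$. At step $j$, evaluate the gradient of the objective at $(y_j,e_jx^\top)$. Its $y$-component vanishes by the definition of $g_j$ and $\|x\|=1$. Its $Z$-component vanishes by (18). The objective is strongly convex, so this point is its minimizer. At this point,

$$F_j=\operatorname{diag}(\alpha I,P_j)+K\kappa_j\|f_j\|\Sigma(x),$$

which gives the stated metric. $\square$

### C.3 Proof of Theorem 6.2

Put $m_0=\lfloor m/k\rfloor$ and $q=k\lfloor s/m\rfloor$, so that $qm_0\le s$. Split $[q]$ into $k$ equal blocks. Let $\mathcal X$ consist of the unit vectors with one entry $k^{-1/2}$ in each block and all other entries zero. Then $|\mathcal X|=\lfloor s/m\rfloor^k$, and distinct members are at distance at least $\sqrt{2/k}$. The streams will be indexed by sign vectors $\sigma\in\{\pm1\}^{\mathcal X}$.

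Let $N=t-km_0$ and $n_1=3s$. Let $n_2=\lfloor N/4\rfloor$ if $\theta'>0$, and $n_2=12s$ otherwise. In both cases $4n_1\le n_2\le N/4$.

The model is $w=(w^{(1)},w^{(2)})$. Each factor is a space of pairs $(y,Z)$, with $q$ columns in the first and one column in the second. Losses are sums over the factors, and importance matrices are block diagonal. A factor is *idle* in a task if its loss is $\frac{\mu_+}2\|\cdot\|^2$ and its importance block is $G$, where $\mu_+=\max\{\mu,0\}$. Factors are idle unless stated otherwise.

**Stage 1: the deleted tasks.** This stage has $n_1+km_0$ tasks. For each $i\le q$, reserve two groups of $m_0$ tasks in $(s,3s]$, with all groups disjoint. Their first importance blocks are $G-\epsilon_1\Sigma(\mathbf 1_i)$ and $G+\epsilon_1\Sigma(\mathbf 1_i)$ respectively, where $\epsilon_1\le\eta$.

For $x\in\mathcal X$, the request $S_x$ deletes the minus groups indexed by the support of $x$. All iterates remain at the origin during this stage. After deletion, the first block of the metric is

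$$\lambda I+n_1G+\epsilon_1m_0\sqrt k\,\Sigma(x).$$

Later tasks are numbered by their position among the retained tasks.

**Stage 2: separating the requests.** Apply Lemma C.1 in the first factor, from $n_1$ to $n_2$, with $\zeta_0=\eta m_0\sqrt k/n_1\ge cm/s$. Choose $\epsilon_1\le\eta$ to produce the value $\zeta$ that the lemma supplies. Under request $S_x$, the first factor follows $p_j(x)=(y_j,e_jx^\top)$. For a suitable

$$\varrho=c\min\{1,(m/s)(n_2/s)^{\theta'}\}\le1,$$

we have $\|e_j\|\ge2\sqrt k\,\varrho$ whenever $n_2/2<j\le n_2$. For each such $j$, the closed balls of radius $\varrho$ around the points $p_j(x)$ are disjoint and avoid $\{Z^{(1)}=0\}$.

Fix a smooth radial bump $\varphi$ with values in $[0,1]$, supported in the unit ball, with $\varphi(0)=1$. For these $j$, add to the second importance block

$$\epsilon_2\sum_{x\in\mathcal X}\sigma_x\,\varphi\Big(\frac{w^{(1)}-p_j(x)}{\varrho}\Big)\Sigma(1).\tag{20}$$

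Because the supports are disjoint, the $l$th derivative of (20) has norm at most $C_l\epsilon_2\varrho^{-l}$, independently of dimension. Hence there is a constant $c_2\le\eta$ such that the spectral, Lipschitz and Taylor bounds all hold when $\epsilon_2\le c_2\varrho^{p+1}$.

Under $S_x$, the second factor stays at the origin and ends this stage with metric

$$\lambda I+n_2G+\epsilon_2\lceil n_2/2\rceil\,\Sigma(\sigma_x).$$

**Stage 3: amplifying the sign.** Apply Lemma C.1 in the second factor, from $n_2$ to $N$, with $\zeta_0=c_2\varrho^{p+1}/2$. Choose $\epsilon_2$ to produce the resulting $\zeta$.

The first factor is now idle. Its update has the form $w\mapsto(A+\mu_+I)^{-1}Aw$, which does not increase its norm. In all three stages, each factor of the retraining trajectory therefore has norm at most $r/2$. The ball constraint is inactive, so solving for the factors separately is justified. An idle factor adds at most $\eta/8$ to the gradient norm, so all losses are $L$-Lipschitz. The total dimension is $O((s/m)\log(t/s))$.

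The retrained model for request $S_x$ has $Z^{(2)}=\sigma_xe^*$, where $e^*$ depends on neither $x$ nor $\sigma$. For either choice of $n_2$,

$$\|e^*\|\ge c\min\{1,\varrho^{p+1}(N/n_2)^{\theta'}\}\ge c\min\{1,R_p(\theta')\}.\tag{21}$$

**The checkpoints do not reveal $\sigma$.** Without deletion, the perturbations of Stage 1 cancel. At the end of that stage, $Z^{(1)}=0$ and the metric commutes with the reflection $Z^{(1)}\mapsto-Z^{(1)}$.

These two properties persist. They make the next objective invariant under the reflection, so its unique minimizer over the ball has $Z^{(1)}=0$. By claim 1 of Lemma C.1, the next metric again commutes with the reflection.

Thus (20) vanishes near every checkpoint. The checkpoints, and all derivatives at them, are independent of $\sigma$.

**Part (a).** Suppose that for every $\sigma$ and $x$, the error is less than $\|e^*\|$ with probability at least $2/3$. Then the sign of $\langle Z^{(2)},e^*\rangle$ in the output equals $\sigma_x$ with probability at least $2/3$.

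Draw $\sigma$ uniformly. Let $\Xi$ denote the $b$ stored bits and $R$ the algorithm's random coins. Subadditivity of entropy and Fano's inequality give

$$b\ge I(\sigma;\Xi\mid R)\ge\sum_{x\in\mathcal X}\big(1-H(\sigma_x\mid\Xi,R)\big)\ge\big(1-h_2(1/3)\big)|\mathcal X|>0.08|\mathcal X|,$$

where $h_2$ is the binary entropy. This contradicts the bound on $b$, and (21) gives the claim.

**Part (b).** Fix one $x\in\mathcal X$ and a single sign $\sigma$. Replace (20) by the affine term

$$\epsilon_2\,\sigma\,\big\langle e_j/\|e_j\|,\,Z^{(1)}x\big\rangle\,\Sigma(1),\qquad \epsilon_2\le K.$$

It is admissible because $Kr\le\eta$. Along the retraining trajectory it accumulates to $\epsilon_2\sum_j\|e_j\|\,\Sigma(\sigma)$, and $\sum_j\|e_j\|\ge\varrho n_2$. Stage 3 can therefore use $\zeta_0=\min\{1,K\varrho\}$, which gives $\|e^*\|\ge c\min\{1,R_0(\theta')\}$.

The new term vanishes at every checkpoint, and the losses do not depend on $\sigma$. A frozen unlearner thus has the same output law for both signs. For one of them, its error is at least $\|e^*\|$ with probability at least $1/2$.

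**Part (c).** Take $n_2=\lfloor N/4\rfloor$ regardless of the sign of $\theta'$. Assumption 2.1 permits any $\epsilon_2\le\eta$ in (20). Stage 3 can therefore use $\zeta_0=\eta/2$, which gives $\|e^*\|\ge c$. The argument of part (a) applies unchanged.

**Noise level.** Suppose that $\sigma_{\rm pub}\le\|e^*\|/2$ for every request in the family. Projection onto $\mathcal W$ preserves the sign of $\langle Z^{(2)},e^*\rangle$. The published retrained model thus has the wrong sign with probability at most $\Pr[\mathcal N(0,1)\ge2]<0.023$.

By certification, the published unlearned model has the wrong sign with probability at most $0.023\exp(1)+0.1<1/3$. The arguments above use only this sign, so each of them again gives a contradiction. $\square$
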